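# Complexity Analysis of the Multicore Task Allocation Problem Using Node Prices: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The new task allocation problem (NTAP) assigns $n$ tasks to $m$ computing nodes so as to minimize the sum of execution, internode and intranode costs. Yang (2014) states that it is solvable in polynomial time whenever each intranode cost is at least the corresponding internode cost. We do not prove this statement at full strength: we show that it is equivalent to $\mathrm{P}=\mathrm{NP}$. The two cases for which Yang gives explicit running times are correct, and we prove them without flow theory or any cited result. (1) If the two communication costs agree for every pair of tasks, $O(mn)$ time suffices. (2) If the intranode cost exceeds the internode cost by the same nonnegative amount for every pair, $O(m^2n^2)$ time suffices. With $m$ part of the input, every other nonempty set of permitted integer differences between the two costs gives an NP-hard problem.

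## 1. Introduction

In a multicore cluster, two tasks pay for communication wherever they are placed. On different nodes they use the network, and on the same node they compete for shared resources. Yang [1] studied the resulting allocation problem, the NTAP, and made three claims of tractability.

- (a) If intranode and internode costs are equal, the NTAP is solvable in $O(m^2n^4)$ time.
- (b) If all intranode costs equal $I_0$, all internode costs equal $c_0$, and $I_0\ge c_0$, it is solvable in $O(m^2n^2\log(m+n))$ time [1, Theorem 3].
- (c) If the intranode cost of each pair is at least its internode cost, it is solvable in polynomial time [1, Theorem 4].

The arguments in [1] construct two networks, match their integer flows with task assignments, and appeal to minimum cost flow algorithms.

We prove (a) and (b) directly, with smaller time bounds. Claim (a) follows from a one-line identity. For (b), we give each node a price and raise prices until every task can be placed on a node that is cheapest for it.

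Claim (c), the most general theorem of [1], is false unless $\mathrm{P}=\mathrm{NP}$. The problem is NP-hard already with two nodes, zero execution costs, internode costs 1, and intranode costs 2 or 3. We replace (c) by the statement that a *constant* nonnegative difference between the two costs suffices. Unless $\mathrm{P}=\mathrm{NP}$, this is the best statement obtainable by restricting only the set of permitted differences.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the proofs. Section 5 compares them with the flow approach and locates the error in [1], and Section 6 concludes.

## 2. Related Work

The traditional allocation problem has no intranode cost. Stone [2] solved it for two processors by a minimum cut. Fernandez de la Vega and Lamari [3] studied it with a constant internode cost.

The polynomial solvability in (b) was known under other names before [1]. Horn [4] and Bruno et al. [5] reduced scheduling problems to matching by splitting each machine into positions. Harvey et al. [6] used alternating paths to balance loads. Van Hoeve [7] minimized the number of pairs of equal variables by a minimum cost flow. The closest result is that of Cooper and Živný [8, Example 5.4 and Theorem 5.15]. Their flow algorithm covers van Hoeve's objective with arbitrary unary costs added, which is the problem in (b) up to scaling and an additive constant.

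Our proof of (b) specializes Kuhn's Hungarian method [9], in the ascending price form familiar from Demange et al. [10]. Its two invariants are the usual optimality conditions for convex load costs. The technique is therefore classical. What we offer is a short and complete argument that works on the tasks and nodes themselves.

The hardness proofs also use known ideas. Encoding cuts and colorings by pairwise costs is standard; see, for example, Cooper and Živný [11]. Hebrard et al. [12] showed that maximizing the number of equal pairs is NP-hard, and Theorem 4 below is essentially their result in the present notation. We know of no earlier correction of claim (c).

## 3. Preliminaries

The tasks are $t_1,\dots,t_n$ and the computing nodes are $1,\dots,m$. An assignment is a vector $Z=(z_1,\dots,z_n)$, where $z_i$ is the node of $t_i$. The *load* $x_q$ is the number of tasks on node $q$.

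Executing $t_i$ on $q$ costs $e_{iq}$. A pair $t_i,t_j$ pays $c_{ij}$ if its tasks are on different nodes and $I_{ij}$ otherwise. The NTAP asks for an assignment minimizing

$$
C(Z)=\sum_i e_{iz_i}+\sum_{\substack{i<j\\ z_i\ne z_j}}c_{ij}+\sum_{\substack{i<j\\ z_i=z_j}}I_{ij}. \tag{1}
$$

As in [1], the problem is called uniform (UCNTAP) if $c_{ij}=c_0$ and $I_{ij}=I_0$ for all pairs, and nonuniform (NUCNTAP) otherwise. We write

$$
d_{ij}=I_{ij}-c_{ij},\qquad K=\sum_{i<j}c_{ij}.
$$

Running times count arithmetic operations and comparisons, and they hold for real costs. In statements about P and NP, costs are nonnegative integers written in binary.

Only the hardness proofs use outside results, namely the NP-hardness of the following problems [13]:

- computing the size of a maximum cut in an unweighted graph;
- deciding whether a graph is $m$-colorable, for any fixed $m\ge3$;
- deciding whether a family of 3-element subsets of a set contains a partition of that set (exact cover by 3-sets).

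## 4. Main Results

Section 4.1 rewrites the cost and proves (a). Section 4.2 proves (b), and Section 4.3 treats (c).

### 4.1. Analysis of the Total Communication Cost

**Theorem 1.** *Every assignment satisfies*

$$
C(Z)=K+\sum_i e_{iz_i}+\sum_{\substack{i<j\\ z_i=z_j}}d_{ij}. \tag{2}
$$

*If all $d_{ij}$ equal $d$, the last sum is $d\sum_q\binom{x_q}{2}$.*

*Proof.* Charge $c_{ij}$ to every pair, and a further $d_{ij}$ to each pair sharing a node. Node $q$ holds $\binom{x_q}{2}$ pairs. □

**Corollary 2.** *If $I_{ij}=c_{ij}$ for all pairs, an optimal assignment can be found in $O(mn)$ time.*

*Proof.* By (2), it suffices to put each $t_i$ on a node minimizing $e_{iq}$. □

### 4.2. Complexity Analysis of the UCNTAP

**Theorem 3.** *If all $d_{ij}$ equal the same number $d\ge0$, an optimal assignment can be found in $O(m^2n^2)$ time. In particular, this holds for the UCNTAP with $I_0\ge c_0$.*

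*Proof.* Give each node $q$ a price $\pi_q$, and call $q$ *cheapest* for $t_i$ if it minimizes $e_{iq}+\pi_q$. Starting with zero prices and no task placed, we insert the tasks one at a time while maintaining two conditions:

- (A) every placed task is on a node that is cheapest for it;
- (B) $d(x_q-1)\le\pi_q\le dx_q$ for every node $q$.

Both hold at the start.

(1) *Deducing optimality.* Suppose that a complete assignment $Z$ satisfies (A) and (B). By Theorem 1, any assignment $Z'$, with loads $x'_q$, has cost

$$
C(Z')=K+\sum_i\bigl(e_{iz'_i}+\pi_{z'_i}\bigr)+\sum_q\ \sum_{0\le k<x'_q}(dk-\pi_q), \tag{3}
$$

because the prices cancel. By (A), taking $Z'=Z$ minimizes each term of the sum over $i$. By (B), $dk-\pi_q$ is nonpositive for $k<x_q$ and nonnegative for $k\ge x_q$. So $Z'=Z$ also minimizes each term of the sum over $q$, and $Z$ is optimal.

(2) *Inserting a task $t$.* Let $S$ be the smallest set of nodes that contains all cheapest nodes of $t$ and all cheapest nodes of every task placed in $S$. Call $t$ and the tasks placed in $S$ *active*.

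Suppose first that $\pi_q=dx_q$ for some $q\in S$. By the definition of $S$, there are distinct nodes $q_0,\dots,q_l=q$ such that $q_0$ is cheapest for $t$ and each later $q_k$ is cheapest for some task on $q_{k-1}$. Move each of these $l$ tasks one step along the chain, and put $t$ on $q_0$. This preserves (A). The only load that changes is $x_q$, which grows by one, so (B) is preserved too. The insertion is complete.

Otherwise, raise all prices in $S$ equally until either some $q\in S$ has $\pi_q=dx_q$, or a node outside $S$ becomes cheapest for an active task. This preserves (B). The cheapest nodes of an active task all lay in $S$, and the stopping rule keeps them cheapest. Every other placed task is on a node whose price is unchanged, and no price has fallen. Thus (A) is preserved, and $S$ loses no node when it is recomputed. Recompute $S$ and repeat.

(3) *Counting operations.* Each raise either enlarges $S$ or allows the insertion to finish, so an insertion needs at most $m$ raises. The values $u_i=\min_q(e_{iq}+\pi_q)$ take $O(mn)$ time to compute, as does a graph search that finds $S$ and the chains. The amount of a raise is the least of the $O(mn)$ numbers

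$$
dx_q-\pi_q\quad(q\in S),\qquad e_{iq}+\pi_q-u_i\quad(t_i\text{ active},\ q\notin S).
$$

Hence the $n$ insertions take $O(m^2n^2)$ time. For integer costs, the prices are integers in $[0,dn]$, so the bit complexity is polynomial as well. □

The condition $d\ge0$ cannot be dropped unless $\mathrm{P}=\mathrm{NP}$. Hardness for $I_0<c_0$ is asserted in [1] on the ground that the problem reduces *to* concave cost flow, which does not imply it. We give a reduction in the required direction, following the idea of [12].

**Theorem 4.** *For every fixed integer $d<0$, the UCNTAP with $I_0-c_0=d$ is NP-hard when $m$ is part of the input.*

*Proof.* Take an instance of exact cover by 3-sets. Its $n$ elements are the tasks and its $m$ triples are the nodes. Put $I_0=1$ and $c_0=1+|d|$. Let $e_{iq}=0$ if element $i$ belongs to triple $q$, and $e_{iq}=|d|n^2$ otherwise.

By (2), an assignment that pays a nonzero execution cost has $C(Z)>K$. Every other assignment has all $x_q\le3$, and so

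$$
C(Z)=K-|d|\sum_q\binom{x_q}{2}\ \ge\ K-|d|\sum_q x_q=K-|d|n,
$$

with equality exactly when every load is 0 or 3. Thus an assignment of cost at most $K-|d|n$ exists if and only if an exact cover exists. □

### 4.3. Complexity Analysis of the NUCNTAP

**Theorem 5.** *Fix integers $0\le a<b$ and $m\ge2$. The NUCNTAP on $m$ nodes is NP-hard even when all $e_{iq}=0$, all $c_{ij}=1$, and all $I_{ij}\in\{1+a,\,1+b\}$.*

*Proof.* (1) *Constructing the instance.* Let $G$ be a graph with $v$ vertices and at least one edge. Let $\mu$ be the least number of monochromatic edges in a coloring of its vertices with $m$ colors. Computing $\mu$ is NP-hard. Indeed, for $m=2$ the maximum cut has size $|E(G)|-\mu$, and for $m\ge3$ the graph is $m$-colorable exactly when $\mu=0$.

Add $(m-1)v$ isolated vertices, and take the resulting $mv$ vertices as tasks. Put $e_{iq}=0$ and $c_{ij}=1$ throughout. Let $I_{ij}=1+b$ on the edges of $G$, and $I_{ij}=1+a$ on all other pairs.

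(2) *Computing the optimum.* Regard an assignment $Z$ as a coloring, and let $\mu(Z)$ be its number of monochromatic edges. By (2) and $\sum_q x_q=mv$,

$$
\begin{aligned}
C(Z)&=K+a\sum_q\binom{x_q}{2}+(b-a)\mu(Z)\\
&=K+am\binom v2+\frac a2\sum_q(x_q-v)^2+(b-a)\mu(Z).
\end{aligned} \tag{4}
$$

An optimal coloring of $G$ uses each color at most $v$ times, so the added vertices can bring every load to exactly $v$. This minimizes the last two terms simultaneously. The optimal cost is therefore $K+am\binom v2+(b-a)\mu$, which determines $\mu$. □

**Corollary 6.** *Claim (c), that is, Theorem 4 of [1], holds if and only if $\mathrm{P}=\mathrm{NP}$. The same is true if its hypothesis is strengthened to $I_{ij}>c_{ij}$ for all pairs.*

*Proof.* The instances of Theorem 5 with $a=1$ and $b=2$ satisfy both hypotheses, so either version implies $\mathrm{P}=\mathrm{NP}$.

Conversely, deciding whether a partial assignment extends to one of cost at most a given bound is in NP. If $\mathrm{P}=\mathrm{NP}$, binary search finds the optimal cost in polynomial time. Fixing the tasks one at a time then finds an optimal assignment. □

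**Corollary 7.** *Fix a nonempty set $D$ of integers. Consider the NTAP with all $d_{ij}\in D$ and with $m$ part of the input. It is solvable in polynomial time if $D$ consists of one nonnegative number, and it is NP-hard otherwise.*

*Proof.* The first case is Theorem 3. In the second, either $D$ contains a negative number and Theorem 4 applies, or it contains two nonnegative numbers and Theorem 5 applies. □

## 5. Discussing Flow Solutions to the NTAP

For uniform costs with $I_0\ge c_0$, the flow reductions of [1, 8] are valid. They leave the optimization, including the integrality of the solution, to a minimum cost flow theorem.

One can also follow [4, 5] and match tasks to slots $(q,k)$, $0\le k<n$, at cost $e_{iq}+dk$. This is quick to state, but it leaves the same work to a weighted matching algorithm. Moreover, the standard Hungarian bound for this $n\times mn$ problem is $O(mn^3)$, which does not give (b) when $m$ is fixed.

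The proof of Theorem 3 is simpler in that it removes both the reduction and the general theory behind it. It keeps one number per node and never splits a task. The single identity (3) certifies optimality.

For nonuniform costs, the flow argument fails on integrality. In the network of [1, Section 4.3], each task vertex $i$ receives one unit of flow. It passes this unit to the vertices $(i,q)$ along edges of gain $n-1$. Each vertex $(i,q)$ has edges of capacity 1 to the $n-1$ pair vertices $(\{i,j\},q)$. A flow of $x$ through a pair vertex costs

$$
\tfrac12x(2-x)c_{ij}+\tfrac12x(x-1)I_{ij}. \tag{5}
$$

Integer flows do correspond to assignments. However, the polynomial algorithms for networks with gains optimize over fractional flows. The integer problem is NP-hard in general, as Sahni [14] showed.

The two optima differ in this particular network. Let $m=2$ and let all execution costs be zero. Send $1/2$ along every edge leaving a task vertex and along every edge entering a pair vertex. This flow is feasible, and every pair vertex carries $x=1$. By (5), its total cost is $K$, whatever the intranode costs are.

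Now take three tasks, with all $c_{ij}=1$, $I_{12}=I_{13}=2$ and $I_{23}=3$. The flow costs 3. Every assignment puts two tasks together and so costs at least 4. The piecewise linear costs proposed in [1, Section 5] do not close this gap, since they agree with (5) at $x=1$.

## 6. Conclusions

Both explicit time bounds of [1] have short, self-contained proofs. The NTAP is solvable in $O(mn)$ time when the two communication costs agree, and in $O(m^2n^2)$ time when $I_{ij}-c_{ij}$ is a nonnegative constant. The general claim that $I_{ij}\ge c_{ij}$ suffices is equivalent to $\mathrm{P}=\mathrm{NP}$, because allowing two distinct nonnegative differences makes the problem NP-hard even on two nodes.

## References

[1] J. Yang, "Complexity analysis of new task allocation problem using network flow method on multicore clusters," *Mathematical Problems in Engineering*, vol. 2014, Article ID 723497, 2014.

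[2] H. S. Stone, "Multiprocessor scheduling with the aid of network flow algorithms," *IEEE Transactions on Software Engineering*, vol. 3, no. 1, pp. 85–93, 1977.

[3] W. Fernandez de la Vega and M. Lamari, "The task allocation problem with constant communication," *Discrete Applied Mathematics*, vol. 131, no. 1, pp. 169–177, 2003.

[4] W. A. Horn, "Minimizing average flow time with parallel machines," *Operations Research*, vol. 21, no. 3, pp. 846–847, 1973.

[5] J. Bruno, E. G. Coffman Jr., and R. Sethi, "Scheduling independent tasks to reduce mean finishing time," *Communications of the ACM*, vol. 17, no. 7, pp. 382–387, 1974.

[6] N. J. A. Harvey, R. E. Ladner, L. Lovász, and T. Tamir, "Semi-matchings for bipartite graphs and load balancing," *Journal of Algorithms*, vol. 59, no. 1, pp. 53–78, 2006.

[7] W. J. van Hoeve, "A hyper-arc consistency algorithm for the soft alldifferent constraint," in *Principles and Practice of Constraint Programming (CP 2004)*, arXiv:cs/0407043.

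[8] M. C. Cooper and S. Živný, "Hybrid tractability of soft constraint problems," arXiv:1008.4071, 2010.

[9] H. W. Kuhn, "The Hungarian method for the assignment problem," *Naval Research Logistics Quarterly*, vol. 2, pp. 83–97, 1955.

[10] G. Demange, D. Gale, and M. Sotomayor, "Multi-item auctions," *Journal of Political Economy*, vol. 94, no. 4, pp. 863–872, 1986.

[11] M. C. Cooper and S. Živný, "Tractable triangles and cross-free convexity in discrete optimisation," *Journal of Artificial Intelligence Research*, vol. 44, pp. 455–490, 2012, arXiv:1401.5855.

[12] E. Hebrard, D. Marx, B. O'Sullivan, and I. Razgon, "Soft constraints of difference and equality," *Journal of Artificial Intelligence Research*, vol. 41, pp. 97–130, 2011, arXiv:1401.3879.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, San Francisco, 1979.

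[14] S. Sahni, "Computationally related problems," *SIAM Journal on Computing*, vol. 3, no. 4, pp. 262–279, 1974.
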